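# A Short Proof of the Limit Theorem for Nonparametric Spatial Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the pointwise limit theorem for the kernel threshold estimator of Lee and Wang (2018). That theorem is false as printed, and three examples show which conditions must change. We measure mixing between sets of sites, exclude local clustering, and make explicit the rank, interior-point and density conditions used in the original argument. Under these amendments and the original bandwidth condition, one argument yields three limits. They are the original limit when the threshold is flat at the point of interest or the bandwidth is small, the limit in the authors' later revision at the critical bandwidth, and Chernoff's distribution at larger bandwidths if the kernel is positive at zero.

*Keywords*: sample splitting, kernel, random field, cube-root asymptotics.
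*JEL Classifications*: C14, C21, C24.

## 1 Introduction

This paper concerns the regression

$$y_i=x_i'\beta_0+x_i'\delta_0\mathbf 1[q_i\le\gamma_0(s_i)]+u_i, \tag{1}$$

where $\gamma_0(\cdot)$ is an unknown curve, the effect $\delta_0=c_0n^{-\epsilon}$ shrinks, and the data form a random field. The main result of Lee and Wang (2018, Theorem 1) is about the local least squares estimator $\widehat\gamma(s)$ with bandwidth $b_n$. It asserts consistency and, if $n^{1-2\epsilon}b_n^3\to0$, convergence at rate $n^{1-2\epsilon}b_n$ to the distribution in Hansen (2000).

That statement needs correction, as Section 4 shows. The closest earlier work is the authors' revision (Lee and Wang, 2021, Theorems 2 and 3). It obtains Hansen's limit when $n^{1-2\epsilon}b_n^2\to0$, and a different drift when this quantity has a finite positive limit. It assumes exponential mixing between sets of sites, bounded joint densities for pairs of sites, and further bandwidth restrictions. Our dependence and bandwidth conditions are weaker than these. We also state the rank, interior-point and density conditions that the 2018 proof uses implicitly.

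The contribution is twofold. First, the proof is *short and self-contained*. The 2018 proof has five lemmas and a long expansion of the criterion, and it relies on Hansen's lemmas and on the central limit theorem of Bolthausen (1982). Here an exact quadratic identity gives consistency and reduces the effect of the estimated coefficients to one remainder. A single maximal inequality supplies the uniform bounds, the rate and tightness. The required facts about dependent sums are proved in full. Beyond classical probability, we cite only Riesz–Thorin interpolation and two standard facts about maximizers.

Second, for kernels positive at zero, the argument covers the *whole original bandwidth range*. The condition $n^{1-2\epsilon}b_n^3\to0$ allows the curve to be replaced by its tangent line. The slope of that line then determines which of three limits occurs.

Several ingredients come from elsewhere. Holding the estimated coefficients fixed and summing over dyadic shells follow Hansen (2000) and Lee and Wang. The passage from strong mixing to maximal correlation is due to Bradley (1993). The random-sign proof of the moment inequality adapts Bryc and Smoleński (1993); see also Peligrad and Gut (1999). Our central limit argument is a form of Lindeberg's method, which El Machkouri (2011) applied to kernel sums over random fields. Lee, Liao, Seo and Shin (2021) found an analogous transition from Hansen's limit to a cube-root limit in a model with estimated factors. Cube-root limits for split points also appear in Banerjee and McKeague (2007).

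Section 2 gives the estimator and assumptions, and Section 3 states the theorem. Section 4 contains the counterexamples, which the proof does not use. Section 5 concludes. The proof is in the Appendix.

## 2 Nonparametric Threshold Regression

Fix a point $s$ and a compact set $\Gamma\subset\mathbb R$. Let $(\widehat\beta,\widehat\delta,\widehat\gamma(s))$ be any measurable minimizer over $\mathbb R^{2p}\times\Gamma$ of

$$Q_n(\beta,\delta,\gamma)=\sum_{i\in N_n}K\Big(\frac{s_i-s}{b_n}\Big)\big(y_i-x_i'\beta-x_i'\delta\mathbf 1[q_i\le\gamma]\big)^2 .$$

Write $\lambda$ for the sup-norm distance between sites, and $\mathcal F_A$ for the $\sigma$-algebra generated by $(x_i,q_i,s_i,u_i)$, $i\in A$. Define

$$\alpha(m)=\sup\big\{|P(E_1\cap E_2)-P(E_1)P(E_2)|:\ E_1\in\mathcal F_A,\ E_2\in\mathcal F_B,\ A,B\text{ finite},\ \lambda(A,B)\ge m\big\}. \tag{2}$$

Let $f$ be the density of $(q_i,s_i)$. Let $D(q,s)$ and $V(q,s)$ be the conditional means of $x_ix_i'$ and $x_ix_i'u_i^2$ given $(q_i,s_i)=(q,s)$. For an interval $I$, put $M(I)=\int_I D(q,s)f(q,s)\,dq$.

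**Assumption A**

(i) The field $(x_i,q_i,s_i,u_i)$ is strictly stationary on $\mathbb R^2$ or on a lattice in $\mathbb R^2$. The set $N_n$ consists of $n$ sites at mutual distances at least one.

(ii) $\delta_0=c_0n^{-\epsilon}$ with $0<\epsilon<1/2$.

(iii) $E[x_iu_i|q_i,s_i]=0$, and $E[|x_i|^8+|x_iu_i|^4\,|\,q_i,s_i]$ is bounded.

(iv) $\gamma_0$ takes values in $\Gamma$ and is twice continuously differentiable near $s$.

(v) $D$, $V$ and $f$ are bounded and continuous in $q$. They are Lipschitz in the second argument near $s$, uniformly in $q$.

(vi) $c_0'Dc_0$, $c_0'Vc_0$ and $f$ are positive at $(\gamma_0(s),s)$.

(vii) $b_n\to0$ and $a_n=n^{1-2\epsilon}b_n\to\infty$.

(viii) $K$ is a bounded symmetric probability density that has finite variance and is continuous at zero.

These conditions are taken, sometimes weakened, from Assumption A of Lee and Wang (2018). We read its misprints $\int K=0$ and $\int v^2K<0$ as $\int K=1$ and $\int v^2K<\infty$. Its proof takes square roots of $K$, so $K\ge0$ is intended. The amendments are listed separately.

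**Assumption B**

(i) $M((-\infty,\gamma])$ and $M((\gamma,\infty))$ are positive definite for all $\gamma\in\Gamma$, the point $\gamma_0(s)$ is interior to $\Gamma$, and $s_i$ has a bounded density.

(ii) $\sum_m m\,\alpha(m)<\infty$, with $\alpha$ as in (2).

(iii) As a rectangle $\mathcal R$ centered at $(\gamma_0(s),s)$ shrinks to that point,
$$\sup_{\lambda(i,j)\ge1}P\big((q_i,s_i)\in\mathcal R,\ (q_j,s_j)\in\mathcal R\big)=o(\operatorname{area}\mathcal R).$$

The 2018 proof uses B-(i) when it inverts the local design matrices, takes a two-sided limit, and bounds kernel variances. The series in B-(ii) is one of the two assumed there, but its coefficient compares single sites only. Example 3 shows that this is insufficient. The revision bounds (2) by an exponential, which implies B-(ii). It also bounds the joint density of $(q_i,s_i,q_j,s_j)$, which implies B-(iii). Example 2 shows that B-(iii) cannot be dropped.

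## 3 Asymptotic Results

Let $W$ be a two-sided standard Brownian motion, $\kappa_2=\int K^2$, and $\dot\gamma_0$ the derivative of $\gamma_0$. Define

$$\xi=\frac{\kappa_2\,c_0'V(\gamma_0(s),s)c_0}{\big(c_0'D(\gamma_0(s),s)c_0\big)^2f(\gamma_0(s),s)},\qquad \Lambda_c(r)=\int\big(|r-ct|-|ct|\big)K(t)\,dt\quad(c\ge0).$$

The function $\Lambda_c$ is even and convex, with $\Lambda_c(0)=0$ and $\Lambda_0(r)=|r|$.

**Theorem 1** *Under Assumptions A and B, $\widehat\gamma(s)\to_p\gamma_0(s)$. Suppose also that $n^{1-2\epsilon}b_n^3\to0$ and $n^{1-2\epsilon}b_n^2|\dot\gamma_0(s)|\to\varrho\in[0,\infty]$.*

*(a) If $\varrho<\infty$, then*
$$n^{1-2\epsilon}b_n\big(\widehat\gamma(s)-\gamma_0(s)\big)\to_d\xi\,\arg\max_{r\in\mathbb R}\Big(W(r)-\tfrac12\Lambda_{\varrho/\xi}(r)\Big).$$
*In particular, the limit is $\xi\arg\max_r(W(r)-|r|/2)$ when $\varrho=0$.*

*(b) If $\varrho=\infty$ and $K(0)>0$, then*
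$$\Big(\frac{n^{1-2\epsilon}}{b_n}\Big)^{1/3}\big(\widehat\gamma(s)-\gamma_0(s)\big)\to_d\Big(\frac{4\xi\dot\gamma_0(s)^2}{K(0)^2}\Big)^{1/3}\arg\max_{r\in\mathbb R}\big(W(r)-r^2\big).$$

The case $\varrho=0$ is the conclusion of Lee and Wang (2018). When $\dot\gamma_0(s)=0$, it holds for every bandwidth that they allow. For $c>0$ we have $\Lambda_c(r)/2=\int_0^{|r|/c}(|r|-ct)K(t)\,dt$, so the case $0<\varrho<\infty$ is the limit in Lee and Wang (2021, Theorem 3). Part (b) lies outside the range of that theorem.

The proof also applies along subsequences, and every bandwidth sequence has a subsequence on which $\varrho$ exists.

## 4 Counterexamples

Each example satisfies B-(i) and the hypotheses of the 2018 theorem, with the kernel misprints corrected. In all three, $x_i=1$, $\beta_0=0$, $c_0=1$, $s=0$ and $\Gamma=[-1,1]$. The kernel is Gaussian, $(q_i,s_i)$ is standard bivariate normal, and the samples are growing boxes in a square lattice, identified with $\mathbb Z^2$.

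**Example 1 (bandwidth).** Take i.i.d. data with independent standard normal errors, $\gamma_0(v)=\sin(v)/2$, and $b_n=n^{-2(1-2\epsilon)/5}$. Theorem 1(b) applies, and its limit has no atom at zero. Hence $a_n|\widehat\gamma(0)|\to_p\infty$.

The error in the 2018 proof is in its bound on $E[B_{n3}]$. The integral of a nonnegative indicator is treated as an oriented integral, so that $\int tK(t)\,dt=0$ appears where $\int|t|K(t)\,dt$ belongs.

**Example 2 (clustering).** Take the same i.i.d. variables with $\gamma_0\equiv0$, and attach independent fair bits to the sites. Whenever a site has bit 1 and its left neighbor has bit 0, replace its observation by the neighbor's. The new field is stationary and finitely dependent, with the same marginal law.

Away from the boundary, an original observation is used 0, 1 or 2 times with probabilities $1/4$, $1/2$, $1/4$. The squared multiplicities therefore average to $3/2$. Our proof uses B-(iii) only for the finite-dimensional limits in Lemma A.2(b). Conditionally on the bits, Lyapunov's theorem gives those limits with the variance multiplied by $3/2$. So the limit of $a_n\widehat\gamma(0)$ has scale $3\xi/2$ rather than $\xi$.

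**Example 3 (mixing).** Here consistency fails, although B-(iii) holds. Take $\gamma_0\equiv0$, $\epsilon=1/3$, $b_n=n^{-3/10}$, and put $n_k=2^{16k}$.

Independently for each site and each $k\ge k_0$, with probability $1/n_k$, place a level-$k$ square of side $2^{3k}$ with its lower left corner at that site. A site is covered at level $k$ with probability at most $2^{-10k}$. Assign each covered site to a covering square of highest level, breaking ties lexicographically.

Given the squares, draw the $s_i$ independently. Use the uniform law on $[0,b_{n_k}]$ at sites assigned to level $k$. At uncovered sites, use the density that makes the marginal law standard normal. It exists for large $k_0$ because $\sum_k2^{-10k}/b_{n_k}<\infty$. Give each square and each uncovered site an independent fair sign, and let $\zeta_i$ be the sign that site $i$ receives. Finally, take independent standard normal $q_i$ and set $u_i=\zeta_i(2+\cos q_i)$.

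The pair densities are bounded, by Cauchy–Schwarz and $\sum_k2^{-10k}/b_{n_k}^2<\infty$. Only squares of side greater than $m$ can join sets at distance $m$. Ignoring those squares changes the data at $l$ given sites with probability at most $Clm^{-10/3}$. The mixing coefficient between $l$ sites and an arbitrary set is therefore $O(lm^{-10/3})$. All moments are finite, so the 2018 mixing conditions hold with $\varphi>18$, even if they are imposed on Bolthausen's coefficients.

Let $n=n_k$. With probability bounded away from zero, exactly one square of level at least $k$ meets the sample box, and it has level $k$ and lies inside the box. For at least one value of its sign, $T=\sum_iK(s_i/b_n)\zeta_i$ then satisfies $|T|\ge K(1)n^{3/8}$.

Condition on everything except the $q_i$. Symmetrization and Doob's inequality give, uniformly in $\gamma\le\infty$,

$$\sum_iK(s_i/b_n)\,y_i\mathbf 1[q_i\le\gamma]=T\,E\big[(2+\cos q_i)\mathbf 1[q_i\le\gamma]\big]+O_p\big(n^{1-\epsilon}b_n+\sqrt{nb_n}\big).$$

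The remainder is $O_p(n^{11/30})=o_p(n^{3/8})$. Likewise, on the event $|T|\ge K(1)n^{3/8}$, the kernel-weighted distribution function $\Phi_n$ of the $q_i$ approaches the normal distribution function $\Phi$ uniformly. The estimator maximizes

$$\frac{\big\{\sum_iK(s_i/b_n)\,y_i(\mathbf 1[q_i\le\gamma]-\Phi_n(\gamma))\big\}^2}{\Phi_n(\gamma)(1-\Phi_n(\gamma))}.$$

On that event, this criterion divided by $T^2$ approaches $\operatorname{Cov}(\cos q_i,\mathbf 1[q_i\le\gamma])^2/\{\Phi(\gamma)(1-\Phi(\gamma))\}$ uniformly on $\Gamma$. The limit is continuous and vanishes at zero, but it is not identically zero. Hence $\widehat\gamma(0)$ is inconsistent.

## 5 Concluding Remarks

Theorem 1 is a corrected form of the 2018 statement, which cannot be proved as printed. We do not treat $\varrho=\infty$ with $K(0)=0$, nor whether faster decay of Bolthausen's coefficients could replace B-(ii). The original paper's other theorems, on testing, uniform rates and the regression coefficients, are not addressed.

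## A Appendix

Translate so that $s=0$ and $\gamma_0(0)=0$. Write $a=a_n$, $b=b_n$, $K_i=K(s_i/b)$ and $\widehat\gamma=\widehat\gamma(0)$. Bounded intervals are open on the left and closed on the right, and $I_\gamma=(\gamma\wedge0,\gamma\vee0]$. Constants $C$ do not depend on $n$. By A-(i), at most $Cm$ sample sites lie at a distance in $[m,m+1)$ from a given one.

**Lemma A.1** *Assume A-(i) and B-(ii). Let $X_i=\phi_n(x_i,q_i,s_i,u_i)$ be real, with mean zero and finite fourth moment, and let $S=\sum_{i\in N_n}X_i$.*

*(a) If $A,B$ are finite and $\lambda(A,B)\ge m$, then $\|E[Y|\mathcal F_A]-EY\|_2\le2\pi\alpha(m)\|Y\|_2$ for all real or complex $Y\in L^2(\mathcal F_B)$.*

*(b) $ES^4\le C\{(nEX_i^2)^2+nEX_i^4\}$, where $C$ depends only on $\alpha$.*

*(c) Suppose that $nEX_i^2\to v^2$, and that $nEX_i^4$, $n(E|X_i|)^2$ and $n\max_{i\ne j}E|X_iX_j|$ tend to zero. Then $S\to_d\mathcal N(0,v^2)$.*

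**Proof of Lemma A.1** (a) It suffices to bound the correlation $\rho$ of standardized real variables $U\in L^2(\mathcal F_A)$ and $Y\in L^2(\mathcal F_B)$. Add $k$ widely spaced translates of the pair $(U,Y)$ and divide by $\sqrt k$. The two coordinates still depend on sets at distance at least $m$. Their joint distribution function is therefore within $\alpha(m)$ of the product of its marginals.

This property passes to weak limits. Let the spacing tend to infinity, so that the $k$ pairs become independent, and then let $k\to\infty$. The limit is bivariate normal with correlation $\rho$. Its negative quadrant has probability $1/4+(\arcsin\rho)/(2\pi)$, so $|\rho|\le2\pi\alpha(m)$.

(b) Fix $m$ with $2\pi\alpha(m)\le1/8$. The operator in (a) has norm at most $1/8$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^4$ is at most the geometric mean, $1/2$.

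Split $N_n$ into $(m+1)^2$ classes by the integer parts of the coordinates modulo $m+1$. Sites in one class are at least $m$ apart, and it suffices to treat one class. Given signs $\varepsilon_i=\pm1$, let $U$ and $Y$ be the sums of $X_i$ over the positive and the negative sites. Conditioning $U-Y$ on the positive sites gives $\|U\|_4\le\|U-Y\|_4+\|Y\|_4/2$. Adding the symmetric inequality yields

$$\Big\|\sum X_i\Big\|_4\le\|U\|_4+\|Y\|_4\le4\Big\|\sum\varepsilon_iX_i\Big\|_4 .$$

Average the fourth powers over all choices of signs to get $E(\sum X_i)^4\le 768\,E(\sum X_i^2)^2$. Finally, (a) and B-(ii) give $\operatorname{Var}(\sum X_i^2)\le CnEX_i^4$.

(c) Order the sites. Let $S_{i,m}$ be the sum of $X_j$ over the sites $j$ that precede $i$ and satisfy $\lambda(i,j)\ge m$. Fix $t$ and write $\iota=\sqrt{-1}$. Telescoping first in $i$ and then in $m$,

$$\big|Ee^{\iota tS}-(Ee^{\iota tX_i})^n\big|\le\sum_{m\ge1}\sum_i\big|\operatorname{Cov}\big(e^{\iota tX_i}-1,\ e^{\iota tS_{i,m}}-e^{\iota tS_{i,m+1}}\big)\big|,$$

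where the covariance is bilinear. Its arguments are bounded in modulus by $|tX_i|$ and by a sum of at most $Cm$ terms $|tX_j|$. By (a), the $m$th term is at most $Cm\alpha(m)$, which is summable. It is also at most $Cmn\{\max_{i\ne j}E|X_iX_j|+(E|X_i|)^2\}$, which tends to zero for fixed $m$. The whole sum therefore tends to zero. Lyapunov's theorem for independent variables gives $(Ee^{\iota tX_i})^n\to e^{-v^2t^2/2}$. ■

**Lemma A.2** *Assume A and B. Let $z_i=\phi_n(x_i,q_i,s_i,u_i)$ be real with $E[z_i^4|q_i,s_i]\le C$, and put*

$$\nu(I)=(nb)^{-1/2}\sum_i\big\{K_iz_i\mathbf 1[q_i\in I]-EK_iz_i\mathbf 1[q_i\in I]\big\}.$$

*(a) For each half-line $J$, $\|\nu(J)\|_4\le C$. For $\ell\ge1/(nb)$ and any interval $I$ of length $\ell$,*

$$\Big\|\sup_{J\subset I}|\nu(J)|\Big\|_4\le C\sqrt\ell,\qquad\Big\|\sup_\gamma\frac{|\nu(I_\gamma)|}{|\gamma|\vee\ell}\Big\|_4\le\frac C{\sqrt\ell}, \tag{A.1}$$

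*where $J$ ranges over intervals.*

*(b) Let $z_i=c_0'x_iu_i$ and $\sigma^2=\kappa_2(c_0'Vc_0f)(0,0)$. If $h\to0$ and $nbh\to\infty$, then $h^{-1/2}\nu(I_{hr})\Rightarrow\sigma W(r)$ in $\ell^\infty[-R,R]$ for every $R$.*

**Proof of Lemma A.2** (a) Since $f$ and the density of $s_i$ are bounded, $E|K_iz_i|^k\mathbf 1[q_i\in J]\le Cb(|J|\wedge1)$ for $k=1,2,4$. Lemma A.1(b) gives the bound for half-lines. It also gives $\|\nu(J)\|_4\le C|J|^{1/2}$ when $|J|\ge1/(nb)$.

Bisect $I$ repeatedly until the cells have length in $[1/(nb),2/(nb))$. An initial segment of $I$ consists of at most one cell from each level, together with a part $J$ of a finest cell $J^*$. The maximum of $|\nu|$ over the $2^k$ cells of level $k$ has $L^4$ norm at most $C2^{k/4}(2^{-k}\ell)^{1/2}$. These bounds sum to $C\sqrt\ell$. For the remaining part,

$$|\nu(J)|\le|\bar\nu(J^*)|+C\sqrt{nb}\,|J^*|\le|\bar\nu(J^*)|+C\sqrt\ell,$$

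where $\bar\nu$ is built from $|z_i|$ and obeys the same bounds on cells. Every subinterval is a difference of initial segments, which proves the first inequality in (A.1). Applying it to $(-2^k\ell,2^k\ell]$, $k\ge0$, bounds the second norm by $C\sum_k(2^k\ell)^{-1/2}$.

(b) Cover $[-Rh,Rh]$ by $O(1/\eta)$ cells of length $\eta h$. By (A.1), for large $n$ the largest oscillation of $h^{-1/2}\nu(I_\gamma)$ within a cell has $L^4$ norm at most $C_R\eta^{1/4}$. This proves asymptotic equicontinuity.

Any finite linear combination of values of the process equals $\sum_iX_i$, where

$$X_i=(nbh)^{-1/2}K_iz_i\,\chi(q_i/h)$$

and $\chi$ is a step function with bounded support. We have $EX_i=0$. A change of variables gives $nEX_i^2\to\sigma^2\int\chi^2$, $nEX_i^4=O(1/(nbh))$ and $n(E|X_i|)^2=O(bh)$.

For the cross moments, let $X_i^T=X_i\mathbf 1[|z_i|\le T,\ |s_i|\le Tb]$. For fixed $T$, B-(iii) gives $n\max_{i\ne j}E|X_i^TX_j^T|\to0$. Also $nE(X_i-X_i^T)^2\le C/T^2$, by A-(iii) and (viii). Cauchy–Schwarz now gives $n\max_{i\ne j}E|X_iX_j|\le o(1)+C/T$. Since $T$ is arbitrary, Lemma A.1(c) applies and identifies the finite-dimensional limits. ■

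**Proof of Theorem 1** Let

$$e_i=y_i-x_i'\beta_0-x_i'\delta_0\mathbf 1[q_i\le0]=u_i+n^{-\epsilon}x_i'c_0\big(\mathbf 1[q_i\le\gamma_0(s_i)]-\mathbf 1[q_i\le0]\big),$$

and define

$$H(I)=\frac1{nb}\sum_iK_ix_ix_i'\mathbf 1[q_i\in I],\qquad G(I)=\frac{n^\epsilon}{nb}\sum_iK_ix_ie_i\mathbf 1[q_i\in I].$$

In the notation of Lemma A.2, the entries of $H-EH$ have the form $n^{-\epsilon}a^{-1/2}\nu$, and those of $G-EG$ have the form $a^{-1/2}\nu$. The means are

$$\begin{aligned}EH(I)&=\int K(t)\int_I(Df)(q,bt)\,dq\,dt,\\ EG(I)&=\int K(t)\int_I(Df)(q,bt)\,c_0\big(\mathbf 1[q\le\gamma_0(bt)]-\mathbf 1[q\le0]\big)\,dq\,dt.\end{aligned} \tag{A.2}$$

Boundedness and local smoothness give, for all real $q$ and $t$,

$$|(Df)(q,t)-(Df)(q,0)|+|\gamma_0(t)|\le C|t|,\qquad|\gamma_0(t)-\dot\gamma_0(0)t|\le Ct^2 .$$

Lemma A.2(a) now yields, uniformly over $\gamma\in\Gamma$ and over intervals $I$ with endpoints in $\Gamma\cup\{\pm\infty\}$,

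$$\begin{gathered}G(I)=O_p(a^{-1/2}+b),\qquad H(I_\gamma)=M(I_\gamma)+o_p(1),\\ |H(I_\gamma)|+|G(I_\gamma)|=O_p(1)\,(|\gamma|\vee a^{-1}).\end{gathered} \tag{A.3}$$

The last bound uses (A.1) with $\ell=1/a$.

By B-(i), $M$ is positive definite on some bounded interval below $\min\Gamma$ and on some bounded interval above $\max\Gamma$. On both, $H\to_pM$. Hence, with probability tending to one, the eigenvalues of $H((-\infty,\gamma])$ and $H((\gamma,\infty))$ exceed a constant $\kappa>0$ for all $\gamma\in\Gamma$.

*Step 1: consistency.* Write $\beta+\delta=\beta_0+\delta_0+n^{-\epsilon}v_-$ and $\beta=\beta_0+n^{-\epsilon}v_+$, and let $v=(v_-,v_+)$. Put $w=v_-+c_0$ if $\gamma\ge0$, and $w=v_+-c_0$ if $\gamma<0$. With $F(w;I)=w'H(I)w-2w'G(I)$, expanding the squares gives the exact identity

$$\frac{Q_n(\beta,\delta,\gamma)-Q_n(\beta_0,\delta_0,0)}a=F\big(v_-;(-\infty,\gamma\wedge0]\big)+F(w;I_\gamma)+F\big(v_+;(\gamma\vee0,\infty)\big). \tag{A.4}$$

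The left side is nonpositive at the estimator. By (A.3),

$$\kappa|\widehat v|^2+\widehat w'H(I_{\widehat\gamma})\widehat w\le o_p(1)(1+|\widehat v|).$$

Thus $\widehat v\to_p0$, and then $c_0'M(I_{\widehat\gamma})c_0\to_p0$. The function $g=c_0'Dc_0f$ is nonnegative and continuous in $q$, with $g_0=g(0,0)>0$. Therefore $\widehat\gamma\to_p0$.

*Step 2: expansion of the criterion.* From now on $ab^2=n^{1-2\epsilon}b^3\to0$. For $\widehat\gamma\ge0$, the normal equations of (A.4) are

$$H((-\infty,\widehat\gamma])\,\widehat v_-=G((-\infty,\widehat\gamma])-H(I_{\widehat\gamma})c_0,\qquad H((\widehat\gamma,\infty))\,\widehat v_+=G((\widehat\gamma,\infty)).$$

For $\widehat\gamma<0$, the term $H(I_{\widehat\gamma})c_0$ moves to the second equation with a plus sign. In both cases (A.3) gives $\widehat v=O_p(a^{-1/2}+|\widehat\gamma|)$.

The estimator $\widehat\gamma$ minimizes over $\Gamma$ the function

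$$\widehat L(\gamma)=a^{-1}\big\{Q_n(\widehat\beta,\widehat\delta,\gamma)-Q_n(\widehat\beta,\widehat\delta,0)\big\}.$$

By (A.4), this equals $F(\widehat v_-+c_0;I_\gamma)-F(\widehat v_+;I_\gamma)$ for $\gamma\ge0$, and $F(\widehat v_+-c_0;I_\gamma)-F(\widehat v_-;I_\gamma)$ for $\gamma<0$. By (A.3), it differs from $L(\gamma)=F(\operatorname{sgn}(\gamma)c_0;I_\gamma)$ by $O_p(|\widehat v|)(|\gamma|\vee a^{-1})$.

For either sign of $\gamma$, (A.2) gives

$$EL(\gamma)=\int K(t)\int_0^\gamma g(q,bt)\operatorname{sgn}\big(q-\gamma_0(bt)\big)\,dq\,dt .$$

Replacing $g(q,bt)$ by $g(q,0)$ costs $O(b|\gamma|)$. Replacing $\gamma_0(bt)$ by $\dot\gamma_0(0)bt$ changes the sign on a $q$-interval of length at most $Cb^2t^2$, and so costs $O(b^2)$. What remains is $\int_0^\gamma g(q,0)\psi(q)\,dq$, where

$$\psi(q)=\int K(t)\operatorname{sgn}(q-\omega t)\,dt,\qquad\omega=b|\dot\gamma_0(0)|.$$

Symmetry of $K$ gives $q\psi(q)\ge0$, and $\int_0^\gamma\psi=\Lambda_\omega(\gamma)$. Set $Z=L-EL$. By the mean value theorem for integrals, uniformly in $\gamma\in\Gamma$,

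$$\widehat L(\gamma)=g(\gamma^*,0)\Lambda_\omega(\gamma)+Z(\gamma)+O_p\big(a^{-1/2}+|\widehat\gamma|\big)(|\gamma|\vee a^{-1})+O(b^2), \tag{A.5}$$

with $\gamma^*$ between $0$ and $\gamma$.

*Step 3: rate.* In case (a), let $h=1/a$ and $\mu=\Lambda_\varrho$. In case (b), let $h=(\omega^2/a)^{1/3}$ and $\mu(r)=K(0)r^2$. Put $\tau=\sqrt{h/a}$. In both cases $h\to0$, $h\ge1/a$ for large $n$, and

$$a^{-1/2}h+h^2+b^2=o(\tau),\qquad\Lambda_\omega(hr)/\tau\to\mu(r)\ \text{ locally uniformly.} \tag{A.6}$$

Indeed, the three ratios to $\tau$ are $\sqrt h$, either $h$ or $\omega$, and at most $ab^2$. In case (a), $\Lambda_\omega(hr)/\tau=\Lambda_{a\omega}(r)$. In case (b), use $h/\omega\to0$, $\Lambda_\omega(\gamma)=\omega\Lambda_1(\gamma/\omega)$, and $\Lambda_1(x)\sim K(0)x^2$ as $x\to0$.

At $\gamma=\widehat\gamma$, the remainder in (A.5) contains a term $O_p(\widehat\gamma^2)$. In case (a), $\tau=h$, so this term is $o_p(|\widehat\gamma|\tau/h)$. In case (b), convexity gives $\Lambda_1(x)\ge(x^2\wedge|x|)/C$. Hence $\gamma^2\le C(|\gamma|\vee\omega)\Lambda_\omega(\gamma)$, and the term is $o_p(\Lambda_\omega(\widehat\gamma))$.

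Fix a large $R$ and multiply $\widehat L(\widehat\gamma)\le0$ by $h/(\tau|\widehat\gamma|)$. On the event $|\widehat\gamma|\ge Rh$, we obtain

$$(g_0+o_p(1))\,\frac{h\,\Lambda_\omega(\widehat\gamma)}{\tau|\widehat\gamma|}\le\frac h\tau\sup_{|\gamma|\ge Rh}\frac{|Z(\gamma)|}{|\gamma|}+o_p(1).$$

By convexity, the fraction on the left is at least $\Lambda_\omega(Rh)/(R\tau)$, which tends to $\mu(R)/R$. By (A.1), the first term on the right has mean at most $C/\sqrt R$. Markov's inequality gives

$$\limsup_nP(|\widehat\gamma|\ge Rh)\le C\sqrt R/\mu(R).$$

Since $\mu$ grows at least linearly, $\widehat\gamma=O_p(h)$.

*Step 4: limit.* The process $Z(\gamma)$ equals $-2\operatorname{sgn}(\gamma)a^{-1/2}\nu(I_\gamma)$ with $z_i=c_0'x_iu_i$, plus two terms of the form $\pm n^{-\epsilon}a^{-1/2}\nu(I_\gamma)$ with other choices of $z_i$. By (A.1), those two terms are $O_p(n^{-\epsilon}\tau)$ uniformly on $|\gamma|\le Rh$.

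Now $nbh\ge n^{2\epsilon}\to\infty$ and $\sigma^2/g_0^2=\xi$, and $\operatorname{sgn}(r)W(r)$ is again a two-sided Brownian motion. Lemma A.2(b), (A.5) and (A.6) therefore give

$$-\frac{\widehat L(hr)}{2g_0\tau}\Rightarrow\sqrt\xi\,W(r)-\tfrac12\mu(r)\quad\text{in }\ell^\infty[-R,R]\text{ for every }R.$$

Here $[-Rh,Rh]\subset\Gamma$ for large $n$, by B-(i). Set the left side to zero when $hr\notin\Gamma$, so that $\widehat\gamma/h$ maximizes it over $\mathbb R$.

The limit is continuous and tends to $-\infty$ as $|r|\to\infty$, so it attains its maximum. A continuous Gaussian process on $\mathbb R$ whose increments all have positive variance has at most one maximizer almost surely (Kim and Pollard, 1990, Lemma 2.6). If processes converge weakly on every compact set to a continuous process with a unique maximizer, then any tight sequence of their maximizers converges in law to that maximizer (van der Vaart and Wellner, 1996, Theorem 3.2.2). Hence

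$$\widehat\gamma/h\to_d\arg\max_r\big(\sqrt\xi\,W(r)-\mu(r)/2\big).$$

Brownian scaling, by the factor $\xi$ in case (a) and by $(4\xi/K(0)^2)^{1/3}$ in case (b), gives the stated limits. ■

## References

Banerjee, M. and I.W. McKeague (2007). Confidence sets for split points in decision trees, *Annals of Statistics*, 35, 543-574.

Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields, *Annals of Probability*, 10, 1047-1050.

Bradley, R.C. (1993). Equivalent mixing conditions for random fields, *Annals of Probability*, 21, 1921-1926.

Bryc, W. and W. Smoleński (1993). Moment conditions for almost sure convergence of weakly correlated random variables, *Proceedings of the American Mathematical Society*, 119, 629-635.

El Machkouri, M. (2011). Asymptotic normality of the Parzen-Rosenblatt density estimator for strongly mixing random fields, *Statistical Inference for Stochastic Processes*, 14, 73-84.

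Hansen, B. (2000). Sample splitting and threshold estimation, *Econometrica*, 68, 575-603.

Kim, J. and D. Pollard (1990). Cube root asymptotics, *Annals of Statistics*, 18, 191-219.

Lee, S., Y. Liao, M.H. Seo, and Y. Shin (2021). Factor-driven two-regime regression, *Annals of Statistics*, 49, 1656-1678.

Lee, Y. and Y. Wang (2018). Nonparametric spatial threshold and two-dimensional sample splitting, manuscript, Syracuse University.

Lee, Y. and Y. Wang (2021). Threshold regression with nonparametric sample splitting, arXiv:1905.13140, January 2021 version. A later version appeared in the *Journal of Econometrics* (2023).

Peligrad, M. and A. Gut (1999). Almost-sure results for a class of dependent random variables, *Journal of Theoretical Probability*, 12, 87-104.

van der Vaart, A.W. and J.A. Wellner (1996). *Weak Convergence and Empirical Processes*, Springer.
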